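# A Sharp Local Bound on the Number of Nodes in Constraint-Aware Mesh Refinement for Second-Order Path Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many nodes a direct method needs to remove inter-sample violations of a path constraint. We consider control-affine dynamics, integrated exactly, with a running cost that is quadratic and strictly convex in the control. The path constraint has order two, as an obstacle does for a vehicle steered by acceleration or curvature. The analysis is local, near a minimizer satisfying quadratic growth, a constraint qualification, and a regularity condition at osculating contacts. We prove that repeatedly solving the problem and splitting the worst mesh intervals stops after $O(\varepsilon^{-1/4})$ insertions. With a margin $\varepsilon$ at the nodes, the output is feasible at all times and its cost is within $O(\varepsilon)$ of the local minimum. The proof needs no convexity of the problem, no finite contact structure, and no removal of nodes. If the constraint multiplier has a nonzero absolutely continuous part, no placement of the nodes achieves a better order. For planar curvature bounded paths with such a multiplier on a curved piece, certification by reachability set envelopes requires $\Omega(\varepsilon^{-1/2})$ nodes.

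## 1 Introduction

Direct methods impose path constraints at finitely many nodes, so the computed trajectory may enter a forbidden region between them. Remedies include inter-sample constraints for particular obstacles [8], integral reformulations [9], and tightening the constraint while adding nodes where it is violated [11]. In onboard use, the number of added nodes is a main concern.

Bae, Bai, Lee and Lee [1] proposed a refinement method intended to give violation-free trajectories with few insertions. They enclose all planar curvature bounded paths between adjacent nodes in an envelope, and bisect an interval when a cover of this envelope enters the forbidden region by more than $\varepsilon$. Their termination theorem corresponds to $O(\varepsilon^{-1})$ nodes. A bound on second derivatives improves this to $O(\varepsilon^{-1/2})$. They also observe that the solution moves after each refinement and leaves unnecessary nodes behind. They leave the removal of these nodes, and the extension to higher dimensions, open. The underlying questions are how many nodes are needed, and whether a method that only inserts can attain that number.

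Previous studies address this mainly for isolated contacts. Inserting the most violated point is the method of Blankenship and Falk [4]. Still [16] bounds the discretization error of semi-infinite programs in terms of the mesh size. Fast convergence of adaptive schemes is proved in [10] and [14] for finitely many variables and finitely many nondegenerate contact points. These hypotheses fail when a trajectory follows the boundary of an obstacle. For finite elements applied to linear elliptic equations, optimal rates were obtained first with coarsening [2] and then without it [15]. We know of no counterpart for inter-sample violations in nonlinear optimal control.

We give one for path constraints of order two, in any dimension, under the local assumptions (A1)–(A4) of Section 2. The method measures the violation of the integrated trajectory and splits only intervals whose violation is comparable to the largest one. It inserts $O(\varepsilon^{-1/4})$ nodes over its whole run (Theorem 8). When the multiplier has an absolutely continuous part, this order is optimal among methods that impose the constraint at nodes (Theorem 10). In that case removing nodes can save at most a constant factor. When that part lies on a curved piece of a planar curvature bounded path, the envelope test needs at least the square of this number, up to a constant (Theorem 11).

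The main idea is to bound only those trajectories that a solver can return, on all meshes at once. We show that their errors, suitably scaled, have second derivatives bounded above by a single integrable function (Theorem 6). The proof adapts the classical growth of the moments of an oscillating cubic spline [3] to one-sided contact with an arbitrary multiplier. The change of adjoint variables that precedes it is standard [12].

Section 2 formulates the problem. Section 3 derives the common bound. Section 4 presents the algorithm and the upper and lower bounds. Section 5 treats fixed-wing vehicles, and Section 6 concludes. The Appendix covers piecewise linear controls.

## 2 Formulation of the Continuous and Discretized Problems

### 2.1 The Optimal Control Problem

The unknown is $\xi=(z(0),u)\in\mathbb R^{n_z}\times L^2(0,1;\mathbb R^{n_u})$, and the problem is

$$
\begin{aligned}
&\text{minimize}\quad J(\xi)=\Phi(z(0),z(1))+\int_0^1F(z,u)\,dt\\
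&\text{subject to}\quad z'=A(z)+B(z)u,\quad u(t)\in U,\\
&\qquad\qquad\quad\ \Psi(z(0),z(1))=0,\quad h(z(t))\ge0 .
\end{aligned}\tag{1}
$$

All data are smooth, $h$ is scalar, and $U$ is closed and convex. The running cost is $F=F_0(z)+l(z)^Tu+\frac12u^TR(z)u$ with $R$ positive definite. A free final time or an explicit time dependence is included by adding a state.

Let $\mathcal C$ be the set of $\xi$ with $u(t)\in U$ almost everywhere. Put $\Gamma(\xi)=(\Psi,h\circ z)\in\mathbb R^{n_\Psi}\times C[0,1]$ and $\mathcal K=\{0\}\times\{y:y\ge0\}$. Fix a feasible point $\xi_*$. A star denotes evaluation at $\xi_*$. The maps $J$ and $\Gamma$ are smooth near $\xi_*$. We assume the following.

**(A1) Order two.** $B^T\nabla h\equiv0$, and $h(z_*(t))>0$ for $t=0,1$.

**(A2) Quadratic growth.** There is $c>0$ with $J(\xi)\ge J_*+c\|\xi-\xi_*\|^2$ for all feasible $\xi$ near $\xi_*$.

**(A3) Robinson's constraint qualification.** $0\in\operatorname{int}\{\Gamma(\xi_*)+D\Gamma(\xi_*)(\mathcal C-\xi_*)-\mathcal K\}$.

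We use three standard consequences of (A3); see [13] and [5, Sections 2.3 and 3.1]. First, there are multipliers $\lambda_*$ and $\mu_*\ge0$ at $\xi_*$, where $\mu_*$ is a finite measure carried by the contact times. We fix such a pair. Second, for $\xi\in\mathcal C$ near $\xi_*$ and small $y$,

$$
\operatorname{dist}\big(\xi,\mathcal C\cap\Gamma^{-1}(\mathcal K+y)\big)\le C\operatorname{dist}(\Gamma(\xi),\mathcal K+y).\tag{2}
$$

Third, (A3) remains true when $\mathcal C$ is intersected with the unit ball about $\xi_*$.

Define

$$
h_1=\nabla h^TA,\qquad h_2=\nabla h_1^T(A+Bu),\qquad \beta=B^T\nabla h_1,\qquad E=\partial_z(A+Bu).
$$

By (A1), $h_1$ and $h_2$ are the first two time derivatives of $h$ along a trajectory. The proof of Lemma 2 shows that $u_*$ is Lipschitz, so $g_*=h\circ z_*$ is $C^2$. The contact set and the set of *osculating* contacts are

$$
Z=\{t:g_*(t)=0\},\qquad Z_0=\{t\in Z:g_*''(t)=0\}.
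$$

Points of $Z\setminus Z_0$ are isolated in $Z$. The last assumption concerns only $Z_0$.

**(A4) Regular osculation.** There is an open set $O$ with $Z_0\subset O\subset(0,1)$ on which $u_*\in\operatorname{int}U$ and $\beta_*\ne0$. If a solution of $p'=-E_*^Tp$ satisfies $B_*^Tp=0$ on an open subinterval of $O$, then it does so on that whole component of $O$.

The second condition holds, for example, if the linearized system is controllable on every subinterval of $O$. Section 5 verifies (A4) for circular no-fly zones. We assume neither strict complementarity nor that $Z$ has finitely many components.

### 2.2 The Discretized Problem

A mesh is a finite set $M\subset[0,1]$ containing $0$ and $1$. Its spacing is the length of its longest interval. Given a tolerance $\varepsilon>0$ and a margin $\omega\in[0,\varepsilon]$, put $g=h\circ z-\omega$. The discretized problem replaces the path constraint in (1) by $g\ge0$ on $M$.

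We fix a sufficiently small radius $r_0>0$, depending only on the problem, and a constant $K$ that measures the accuracy of the solver.

**Definition 1.** A point $\xi$ with $\|\xi-\xi_*\|\le r_0$ is an *admissible solution* on $M$ if the following hold.

1. It is feasible for the discretized problem, and $J(\xi)\le J_*+K\varepsilon$.
2. There are a vector $\lambda$, a measure $\mu\ge0$ carried by $\{t\in M:g(t)=0\}$, and a residual $\rho$ with $\|\rho\|_\infty\le K\sqrt\varepsilon$, such that

$$
\big(DJ(\xi)+\Lambda D\Gamma(\xi)\big)(\tilde\xi-\xi)\ge\int_0^1\rho^T(\tilde u-u)\,dt\quad\text{for all }\tilde\xi\in\mathcal C,\tag{3}
$$

where $\Lambda(y_1,y_2)=\lambda^Ty_1-\int y_2\,d\mu$.

The *violation* and the *error* of an admissible solution are

$$
v=\max\{\varepsilon,-\min g\},\qquad e=g-g_* .
$$

Complementarity gives the two inequalities on which Section 3 rests:

$$
e\le0\ \text{ on }\operatorname{supp}\mu,\qquad e\ge-v\ \text{ on }\operatorname{supp}\mu_* .\tag{4}
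$$

From here on, positive constants $c$ and $C$ never depend on $M$, $\varepsilon$, $\omega$ or the admissible solution. Since $g'=h_1(z)$ is bounded, $v$ is small whenever $\varepsilon$ and the spacing are small.

**Lemma 2.** *Assume (A1)–(A3). For admissible solutions with small $v$, the multipliers and $\|u\|_\infty$ are uniformly bounded, and*

$$
\|\xi-\xi_*\|+\|z-z_*\|_\infty+\|e\|_{C^1}\le C\sqrt v,\qquad \|u-u_*\|_\infty\le Cv^{1/3}.\tag{5}
$$

*Proof.* By (2), some point feasible for (1) lies within $Cv$ of $\xi$. Its cost is at most $J_*+Cv$, so (A2) gives $\|\xi-\xi_*\|\le C\sqrt v$. This bounds $z-z_*$, $e$, and $e'=h_1(z)-h_1(z_*)$. Only item 1 of Definition 1 has been used so far.

By the third consequence of (A3), there is $c>0$ with the following property. For every $y$ with $\|y\|\le c$ there are $k\in\mathcal K$ and $\tilde\xi\in\mathcal C$ with $\|\tilde\xi-\xi_*\|\le1$ and

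$$
D\Gamma(\xi)(\tilde\xi-\xi)=y+k-\Gamma(\xi)+O(r_0).
$$

We have $\Lambda k\le0$ and $|\Lambda\Gamma(\xi)|\le\varepsilon\|\Lambda\|$. Choose $y$ with $\Lambda y=-c\|\Lambda\|$. For small $r_0$ and $\varepsilon$,

$$
\Lambda D\Gamma(\xi)(\tilde\xi-\xi)\le-\tfrac c2\|\Lambda\|.\tag{6}
$$

Together with (3), this bounds $\Lambda$.

Let $p$ be the adjoint variable, which solves

$$
-dp=(F_z+E^Tp)\,dt-\nabla h\,d\mu\tag{7}
$$

with terminal value $\partial_{z(1)}(\Phi+\lambda^T\Psi)$. It is bounded by Gronwall's inequality. By (3), $u(t)$ minimizes $F(z,u)+(B^Tp-\rho)^Tu$ over $U$. This minimizer is a locally Lipschitz function of $(z,B^Tp-\rho)$. Hence $u$ is bounded and $z$ is uniformly Lipschitz. Since $B^T\nabla h=0$, the function $B^Tp$ is uniformly Lipschitz too.

Thus $u$ is within $C\sqrt\varepsilon$ of a uniformly Lipschitz function. The same argument shows that $u_*$ is Lipschitz. Interpolating between these Lipschitz bounds and the $L^2$ bound gives the last estimate. ∎

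**Proposition 3.** *Assume (A1)–(A3). Let $K$ be large, and let $\varepsilon$ and the spacing be small.*

*(a) The discretized problem has a minimizer over $\|\xi-\xi_*\|\le r_0$, and every such minimizer is admissible.*

*(b) If $U=\mathbb R^{n_u}$ and the spacing is at most $\varepsilon^{1/4}$, the same holds when $u$ is restricted to be continuous and piecewise linear on $M$.*

*Proof.* By (2), some point of $\mathcal C$ within $C\varepsilon$ of $\xi_*$ satisfies $\Psi=0$ and $g\ge0$ everywhere. On the ball, $\Gamma$ is weakly sequentially continuous and $J$ is weakly lower semicontinuous. So a minimizer exists and satisfies item 1 of Definition 1. By (5), it lies in the interior of the ball. Inequality (6) excludes abnormal multipliers, so the multiplier rule gives (3) with $\rho=0$. Part (b) is proved in the Appendix. ∎

## 3 A Common Bound for All Discrete Solutions

Assumptions (A1)–(A4) hold throughout this section and the next.

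### 3.1 Reduction to a Scalar Equation

Finitely many components of $O$ meet the compact set $Z_0$. In each of them choose compact intervals $S'\subset\operatorname{int}S$ such that $\operatorname{int}S'$ contains the part of $Z_0$ in that component. The zeros of $g_*$ outside $Z_0$ are isolated. We may therefore arrange that $g_*>0$ on a closed initial subinterval $S_0$ of $S$ of positive length. Put $a=\beta_*^TR_*^{-1}\beta_*$, which is continuous and positive on $S$.

**Lemma 4.** *The function $g_*'''$ has bounded variation on $S$. For every admissible solution with small $v$, there is a continuous function $W$ on $S$ such that*

$$
W''=\mu-\mu_*,\qquad \|e''-aW\|_{L^\infty(S)}+\|W\|_{L^2(S)}\le C\sqrt v .\tag{8}
$$

*Proof.* For small $v$, neither measure charges $S_0$. Let $w''=\mu$ on $S$ with $w=0$ on $S_0$, and put

$$
q=p-w'\nabla h+w\nabla h_1 .
$$

Both $w$ and $q$ are uniformly bounded. The operator $\frac d{dt}+E^T$ maps $\nabla h$ to $\nabla h_1$, and $\nabla h_1$ to $\nabla_zh_2$. By (5) and (A4), $u\in\operatorname{int}U$ on $S$. Hence (7) and the minimum condition become

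$$
q'+E^Tq=-F_z+w\nabla_zh_2,\qquad Ru+l=w\beta-B^Tq+\rho .\tag{9}
$$

Define $w_*$ and $q_*$ in the same way. By (9), $g_*''=h_2(z_*,u_*)$ is a smooth function of $(z_*,q_*,w_*)$. Each of these has a derivative of bounded variation, which proves the first claim.

Put $W=w-w_*$, $Q=q-q_*$ and $\bar u=u-u_*$. Subtracting the two versions of (9) gives

$$
Q'+E_*^TQ=O(|W|+|\bar u|+\sqrt v),\qquad R_*\bar u=W\beta_*-B_*^TQ+O(\sqrt v).\tag{10}
$$

Let $Q_0$ solve $Q_0'=-E_*^TQ_0$ and agree with $Q$ at the left end of $S$. On $S_0$ we have $W=0$, so $Q-Q_0=O(\sqrt v)$ there. The second relation in (10) then gives $\|B_*^TQ_0\|_{L^2(S_0)}\le C\sqrt v$.

On the finite-dimensional space of homogeneous solutions, the seminorms $\|B_*^TQ_0\|_{L^2(S_0)}$ and $\|B_*^TQ_0\|_{L^\infty(S)}$ have the same kernel by (A4). They are therefore equivalent, and $B_*^TQ_0=O(\sqrt v)$ on $S$. Since $\beta_*\neq0$, (10) yields

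$$
|W|\le C(|Q-Q_0|+|\bar u|+\sqrt v).
$$

Gronwall's inequality now gives $Q-Q_0=O(\sqrt v)$ on $S$. Consequently $\|W\|_{L^2(S)}\le C\sqrt v$ and $\bar u=WR_*^{-1}\beta_*+O(\sqrt v)$. Finally, $e''=\beta_*^T\bar u+O(\sqrt v)=aW+O(\sqrt v)$. ∎

### 3.2 A Pointwise Estimate

Equations (4) and (8) describe a beam with deflection $e$ and bending moment $W$. Outside the strip $-v\le e\le0$, all forces push it toward the strip. The next lemma shows that a large moment at one point would start an oscillation of growing slope.

**Lemma 5.** *There is an absolute constant $\eta>0$ with the following property. Let $T,v>0$, and let $\mu,\nu$ be finite nonnegative measures on $[-T,T]$. Let $e\in C^{1,1}[-T,T]$ and $W\in C[-T,T]$ satisfy*

$$
e''=aW+\zeta,\qquad W''=\mu-\nu,\qquad 1\le a\le1+\eta .
$$

*Suppose that $e\le0$ on $\operatorname{supp}\mu$, that $e\ge-v$ on $\operatorname{supp}\nu$, and that $\nu([-r,r])\le mr$ for all $r>0$. Then*

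$$
W(0)\le\frac2\eta\Big(\sqrt{vm}+\|\zeta\|_\infty+\frac{\|e'\|_\infty+\|W\|_{L^1}}T\Big).
$$

*Proof.* Suppose not. Dividing $e,W,\zeta,\mu,\nu,v,m$ by $W(0)/2$, we may assume

$$
W(0)=2,\quad vm\le\eta^2,\quad\|\zeta\|_\infty\le\eta,\quad\|e'\|_\infty+\|W\|_{L^1}\le\eta T .\tag{11}
$$

The constants in $O(\eta)$ below are absolute. We use three types of times $b\in[0,T)$:

- **Upper:** $e(b)\ge0$, $W(b)\ge1$, and $e'(b)\ge b/4$.
- **Lower:** $e(b)=0$, $W(b)\le-1$, and $e'(b)\le-b/4$.
- **Rising:** $e(b)<0$, $W(b)\ge3/2$, $W'(b+)\ge-\nu(\{b\})$, and either $b=0$ or $e'(b)\ge b/4$.

After reversing time if necessary, $0$ is upper or rising. If $e(0)\ge0$, choose the direction in which $e'(0)\ge0$. If $e(0)<0$, note that $\nu(\{0\})=0$ implies $W'(0+)\ge W'(0-)$, and choose the direction in which $W'(0+)\ge0$.

Starting from a time $b$ of one of these types, we construct a later time $d\le T$. If $d<T$, it will again be of one of these types.

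*Step 1: the concave part of a wave.* Let $b$ be upper or lower, and put $(y,Y)=(e,W)$ or $(-e,-W)$ respectively. Then $y(b)\ge0$, $Y(b)\ge1$, and $\sigma:=y'(b)\ge b/4$. In particular $y>0$ just after $b$.

In the upper case, let $d$ be the first zero of $y$ after $b$, or $T$ if there is none. Put $\hat Y=Y$. This function is concave on $[b,d]$, because $\mu$ does not charge $(b,d)$.

In the lower case, define $s>0$ by $s(\sigma+s)=v/\eta$. Let $d$ be the first $t>b$ at which either $y(t)=0$, or $t\ge b+s$ and $y(t)\le v$. Take $d=T$ if there is none. On $[b,d]$ put

$$
\hat Y(t)=Y(t)-\int_{(b,\min\{b+s,d\}]}(r-t)_+\,d\nu(r).
$$

We have $Y''\le\nu$, and $\nu$ does not charge $(b+s,d)$, where $y>v$. So $\hat Y$ is concave. Moreover,

$$
0\le Y-\hat Y\le sm(b+s)\le4ms(\sigma+s)\le4\eta .
$$

In both cases $\hat Y(d)=Y(d)$, $Y'(d-)\le\hat Y'(d-)$, and $y''=a\hat Y+O(\eta)$. If $d<T$ and $L=d-b$, the definition of $d$ also gives

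$$
y(d)-y(b)\le\eta L(\sigma+L).\tag{12}
$$

*Step 2: growth across a wave.* Suppose $d<T$. Let $\ell$ be the affine function with

$$
\ell(b)=\hat Y(b),\qquad\int_b^d(d-t)\,a\,(\hat Y-\ell)\,dt=0 .
$$

The function $\hat Y-\ell$ is concave, vanishes at $b$, and has zero weighted mean. So for some $\tau\in[b,d)$ it is nonnegative on $[b,\tau]$ and nonpositive on $[\tau,d]$. Hence $\hat Y(d)\le\ell(d)$ and

$$
(d-\tau)\int_b^da(\hat Y-\ell)\,dt=\int_b^d(t-\tau)\,a\,(\hat Y-\ell)\,dt\le0 .
$$

Write $\ell(b)=\ell_0\ge1-4\eta$ and $\ell(d)=-\ell_1$. For suitable $\alpha_i\in[1,1+\eta]$, Taylor's formula gives

$$
\frac{y(d)-y(b)}L=\sigma+L\Big(\frac{\alpha_1\ell_0}3-\frac{\alpha_2\ell_1}6\Big)+O(\eta L),
$$

$$
y'(d)\le\sigma+\frac L2(\alpha_3\ell_0-\alpha_4\ell_1)+O(\eta L).
$$

The first relation and (12) imply

$$
\ell_1L\ge(6-O(\eta))\sigma+(2-O(\eta))\ell_0L .
$$

The second then gives $y'(d)\le-(2-O(\eta))\sigma-(\frac12-O(\eta))\ell_0L$. For small $\eta$ we conclude that

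$$
Y(d)\le-\tfrac32,\qquad y'(d)\le-\tfrac32\sigma-\tfrac L4\le-\tfrac d4 .\tag{13}
$$

Also $Y'(d-)\le\hat Y'(d-)<0$, by concavity.

Thus an upper time is followed by a lower time. After a lower time we have $W'(d-)>0$, hence $W'(d+)\ge-\nu(\{d\})$. So $d$ is upper if $e(d)=0$, and rising otherwise.

*Step 3: rising to zero.* Let $b$ be rising. Let $d$ be the first zero of $e$ after $b$, or $T$ if there is none. Suppose $W\ge1$ on $[b,t]$ for some $t\in(b,d]$. Then $e''\ge1/2$ there, and

$$
-e(r)\ge r(t-r)/4\qquad(b\le r\le t).\tag{14}
$$

For $b=0$, this follows from $e''\ge1/2$ and $e(0),e(t)\le0$. For $b>0$, it follows from $e'(r)\ge r/4$ and $e(t)\le0$.

By (14), every $r\in[b,t]\cap\operatorname{supp}\nu$ satisfies $\min\{r,t-r\}\le8v/t$. Therefore

$$
W(t)\ge W(b)-\int_{[b,t]}(t-r)\,d\nu(r)\ge\frac32-t\cdot m\frac{8v}t-\frac{8v}t\cdot mt\ge\frac32-16\eta^2 .
$$

By continuity, $W>1$ on all of $[b,d]$. If $d<T$, then (14) with $t=d$ gives $e'(d)\ge d/4$, so $d$ is upper.

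*Step 4: conclusion.* By (13), $|e'|$ is positive at the end of the first completed wave and grows by a factor of at least $3/2$ across each later wave. It does not decrease across a later rising phase. Since $e'$ is bounded, the construction reaches $d=T$ after finitely many steps.

The last starting time satisfies $b\le4\|e'\|_\infty\le4\eta T$. If it is rising, then $W\ge1$ on $[b,T]$, contrary to (11). Otherwise $\hat Y$ is concave on $[b,T]$, so

$$
\hat Y(b)\le2\hat Y(b+r)-\hat Y(b+2r),\qquad 0\le r\le(T-b)/2 .
$$

Integrating in $r$ gives $(1-4\eta)(T-b)\le5\|\hat Y\|_{L^1(b,T)}\le25\eta T$. This is false for small $\eta$. ∎

**Theorem 6.** *Under (A1)–(A4), there is a nonnegative $G\in L^1(0,1)$ such that every admissible solution with small $v$, on any mesh, satisfies*

$$
e''\le\sqrt v\,G\quad\text{almost everywhere on each }S' .
$$

*Proof.* Choose $T>0$ so that, for every $t\in S'$, the interval $[t-T,t+T]$ lies in $S$ and $\max a\le(1+\eta)\min a$ on it. Put

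$$
m(t)=\sup_{r>0}\frac{\mu_*([t-r,t+r])}r .
$$

Apply Lemma 5 at $t$, after multiplying $W$, $\mu$ and $\mu_*$ by the minimum of $a$ on that interval. By (4), (5) and (8), we obtain the claim with $G=C(1+\sqrt m)$. The Hardy–Littlewood inequality $|\{m>x\}|\le C\mu_*([0,1])/x$ shows that $\sqrt m$ is integrable. ∎

## 4 The Mesh Refinement Algorithm and the Complexity Theorems

### 4.1 The Algorithm

Fix $\theta\in(0,1]$. Constants may now depend on $\theta$.

**Algorithm 1.** Given an initial mesh $M$, a tolerance $\varepsilon$ and a margin $\omega\in[0,\varepsilon]$, repeat the following steps.

1. Compute an admissible solution on $M$.
2. If $\min g\ge-\varepsilon$, stop.
3. Select any nonempty family of mesh intervals $I$ with $\min_Ig\le-\theta v$.
4. Insert one node in each selected interval. Throughout the run, use either the midpoint (*bisection*) or a minimizer of $g$ on $I$ (*deepest point*).

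Nodes are never removed. With $\theta=1$, one interval per step, and deepest points, this is the method of [4]. With bisection, it differs from the method of [1] in two respects: it tests the trajectory itself, and it uses the relative threshold in step 3.

### 4.2 Upper Bound on the Number of Nodes

The following lemma compares violations that occur in different solutions, possibly on unrelated meshes.

**Lemma 7.** *Let $s>0$ be small, and let $t_1<\dots<t_n$ be at mutual distances at least $\delta$. Suppose that for each $i$ there is an admissible solution with violation at most $2s$ whose function $g_i$ satisfies*

$$
g_i(t_i)\le-\theta s,\qquad g_i'(t_i)=0,\qquad g_i\ge0\text{ at some point within }2\delta\text{ of }t_i .
$$

*Then $n\le C\delta/\sqrt s$.*

*Proof.* The functions $g_i''$ are uniformly bounded. So $n\ge1$ implies $\delta\ge c\sqrt s$, and additive constants can be absorbed in the bound. Write $e_i=g_i-g_*$. By (5),

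$$
g_*(t_i)\le C\sqrt s,\qquad g_*'(t_i)=-e_i'(t_i)=O(\sqrt s).\tag{15}
$$

Only finitely many points of $Z$ lie outside the interiors of the intervals $S'$, and $g_*''>0$ at each of them. By (15), a point $t_i$ outside all the $S'$ lies within $C\sqrt s\le C\delta$ of one of these. There are $O(1)$ such $t_i$. We may therefore assume that all $t_i$ lie in one $S'$.

Form the blocks $I=[t_i,t_{i+4}]$ for $i=1,5,9,\dots$, and put

$$
G_I=\sqrt{2s}\int_IG,\qquad D_I=\int_Ig_*'' .
$$

Then $\sum G_I\le C\sqrt s$. By telescoping and (15), also $\sum D_I\le C\sqrt s$.

We first bound $D_I$ from below. Let $I=[t_i,t_j]$. Both $g_i$ and $g_j$ are at least $-2s$ everywhere, and each is negative at its own point. So

$$
e_i(t_j)\ge e_j(t_j)-2s,\qquad e_j(t_i)\ge e_i(t_i)-2s .
$$

Theorem 6 gives

$$
e_i(t_j)\le e_i(t_i)+|I|e_i'(t_i)+\sqrt{2s}\int_I(t_j-t)G\,dt,
$$

$$
e_j(t_i)\le e_j(t_j)-|I|e_j'(t_j)+\sqrt{2s}\int_I(t-t_i)G\,dt .
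$$

Combine these four inequalities. Since $e_i'(t_i)-e_j'(t_j)=D_I$ and $|I|\ge4\delta$, we get

$$
D_I\ge-G_I-s/\delta .\tag{16}
$$

Put $b=\theta s/(4\delta)$. The block contains the $2\delta$-neighborhood of $t_{i+2}$. By the mean value theorem, it contains an interval $I'$ of length at most $2\delta$ across which $g_{i+2}'$ increases by at least $2b$. Theorem 6 then gives

$$
\int_{I'}g_*''\ge2b-G_I .\tag{17}
$$

We count three classes of blocks.

*Class 1: $G_I>b$.* Their number is $n_1\le C\sqrt s/b\le C\delta/\sqrt s$.

*Class 2: $G_I\le b$, and $g_*''$ vanishes somewhere in $I$.* By (17), $g_*''\ge b/(2\delta)$ at another point of $I$. Group these blocks, in order, into $k=\lfloor n_2/3\rfloor$ triples. Over the span of each triple, $g_*''$ goes from $0$ to at least $b/(2\delta)$ and back to $0$. If the span has length $L_j$, the variation of $g_*'''$ in its interior is at least $b/(2\delta L_j)$. Since $\sum L_j\le1$, Lemma 4 and the Cauchy–Schwarz inequality give $k^2b/(2\delta)\le C$. Hence $n_2\le C\delta/\sqrt s$.

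*Class 3: all other blocks.* Here $g_*''>0$ on $I$, so (17) gives $D_I\ge b$. Summing over all blocks and using (16) for the first two classes,

$$
n_3b\le C\sqrt s+(n_1+n_2)s/\delta\le C\sqrt s .
$$

Thus $n_3\le C\delta/\sqrt s$ as well. ∎

**Theorem 8.** *Assume (A1)–(A4), and fix $K$ and $\theta$. There are $\varepsilon_0,\Delta_0,C>0$ such that, for $\varepsilon\le\varepsilon_0$ and any initial mesh of spacing at most $\Delta_0$, every run of Algorithm 1 stops after inserting at most*

$$
C\,\varepsilon^{-1/4}
$$

*nodes. If $\omega=\varepsilon$, the output satisfies $h(z(t))\ge0$ for all $t\in[0,1]$ and $J\le J_*+K\varepsilon$.*

*Proof.* Choose $\varepsilon_0$ and $\Delta_0$ so that all violations are small enough for Lemma 7.

Consider an insertion in an interval $I$. Its *witness* is a minimizer $t$ of $g$ on $I$, taken to be the inserted node under the deepest point rule. The witness is interior to $I$, so $g'(t)=0$. The *level* of the insertion is the number $s=2^j\varepsilon$, $j\ge0$, with $s<v\le2s$. Its *scale* is the power of two $\delta$ with $\delta<D\le2\delta$. Here $D=|I|$ for bisection, and $D=\operatorname{dist}(t,M)$ for deepest points. In either case a current node lies within $2\delta$ of $t$.

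Under bisection, intervals split at the same scale have disjoint interiors and lengths greater than $\delta$. Taking every second witness, in increasing order, gives a $\delta$-separated set.

Under the deepest point rule, the witnesses of scale $\delta$ are already $\delta$-separated. Each is farther than $\delta$ from all earlier nodes, and witnesses from the same step have an earlier node between them.

By Lemma 7, the number of insertions of level $s$ and scale $\delta$ is therefore at most $C\min\{\delta^{-1},\delta s^{-1/2}\}$. Summing over the scales gives

$$
C\sum_{\delta\le s^{1/4}}\delta s^{-1/2}+C\sum_{\delta>s^{1/4}}\delta^{-1}\le Cs^{-1/4}.
$$

Summing over $s=2^j\varepsilon$ gives $C\varepsilon^{-1/4}$. Every step but the last inserts a node, so the algorithm stops. The final assertion follows from the stopping rule and Definition 1. ∎

**Remark 9.** For $U=\mathbb R^{n_u}$, start from a uniform mesh with $\lceil\varepsilon^{-1/4}\rceil$ intervals and use Proposition 3(b). Every problem solved is then a finite nonlinear program with $O(\varepsilon^{-1/4})$ variables and constraints.

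If $Z_0$ is empty, all witnesses of scale $\delta$ lie within $C\delta$ of the finite set $Z$, and $\delta\ge c\sqrt\varepsilon$. The proof then gives $O(\log(1/\varepsilon))$ insertions, as in the nondegenerate setting of [10].

### 4.3 Lower Bound for Arbitrary Meshes

**Theorem 10.** *Assume (A1)–(A4), and suppose that the absolutely continuous part of $\mu_*$ is nonzero. For small $\varepsilon$, every mesh that has an admissible solution with $\min g\ge-\varepsilon$ contains at least $c\,\varepsilon^{-1/4}$ nodes.*

*Proof.* The set $Z\setminus Z_0$ is countable. So some $S$ contains a set $X$ of positive measure on which the density of $\mu_*$ is bounded below by a positive constant. Here $v=\varepsilon$, and Lemma 4 gives $\|W\|_{L^2(S)}^2\le C\varepsilon$.

The $N$ nodes cut $S$ into at most $N+1$ intervals $I=[b,d]$, whose interiors $\mu$ does not charge. Put $x_I=|X\cap I|$ and

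$$
\varphi(t)=(t-b)^2(d-t)^2/|I|^4 .
$$

At least half of $X\cap I$ is at distance at least $x_I/4$ from both ends of $I$. There $\varphi\ge(x_I/(8|I|))^2$. Hence

$$
c\,\frac{x_I^3}{|I|^2}\le\int_I\varphi\,d\mu_*=-\int_I\varphi''W\,dt\le C|I|^{-3/2}\|W\|_{L^2(I)} .
$$

It follows that $\sum x_I^6/|I|\le C\varepsilon$. Hölder's inequality now gives

$$
|X|^6\le\Big(\sum\frac{x_I^6}{|I|}\Big)\Big(\sum|I|\Big)(N+1)^4\le C\varepsilon(N+1)^4 .\qquad∎
$$

The mesh in Theorem 10 may be chosen with full knowledge of $\xi_*$, so the bound covers every rule for moving or removing nodes. It concerns methods that impose the constraint at nodes. Methods that build a known sequence of constrained arcs into the trial functions can converge faster [17].

## 5 Path Planning for Fixed-Wing Vehicles

### 5.1 Verification of the Structural Assumptions

After rescaling time to $[0,1]$, the vehicle of [1] obeys

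$$
x'=V(\cos\gamma,\sin\gamma),\qquad\gamma'=Vu,\qquad V'=0,\qquad|u|\le\kappa_m .\tag{18}
$$

Here $x\in\mathbb R^2$ is the position, $u$ is the curvature, and $V>0$ is the path length, which may be fixed or free. The energy cost is a multiple of $\int Vu^2\,dt$. For any constraint $h=h(x)$ we have $B^T\nabla h=0$ and

$$
\beta=V^2\,\nabla h^T(-\sin\gamma,\cos\gamma).\tag{19}
$$

Consider circular no-fly zones, none of radius $1/\kappa_m$. Suppose that the optimal path starts and ends off their boundaries and never touches two of them at once. Near that path, the constraints are equivalent to the nonnegativity of their product, which we take as $h$. Then (A1) holds.

At a contact the path is tangent to a circle, so $\beta_*\ne0$. At an osculating contact, $|u_*|$ equals the curvature of the circle, so $0<|u_*|<\kappa_m$ nearby. The homogeneous adjoint equation has $p_x$ constant and

$$
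p_\gamma'=-V\,p_x^T(-\sin\gamma_*,\cos\gamma_*).
$$

If $p_\gamma$ vanishes on an interval where $\gamma_*$ is not constant, then $p_x=0$ and $p_\gamma\equiv0$. Thus (A4) holds, and Theorem 8 applies to every such minimizer that satisfies (A2) and (A3).

### 5.2 The Cost of the Envelope Test

The *envelope* of a mesh interval is the union of all planar curves of curvature at most $\kappa_m$ that have the same length, endpoints and end directions as the trajectory on that interval. Up to scaling, this is the set $\mathcal B'$ of [1]. A solution *passes the envelope test* if $h\ge\omega-\varepsilon$ on the envelope of every mesh interval.

**Theorem 11.** *Consider (1) with the dynamics (18) and $h=h(x)$, and assume (A1)–(A4). Suppose that the absolutely continuous part of $\mu_*$ charges $\{u_*\ne0\}$. For small $\varepsilon$, every mesh that has an admissible solution passing the envelope test contains at least $c\,\varepsilon^{-1/2}$ nodes.*

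*Proof.* The trajectory lies in its envelopes, so $v=\varepsilon$. The Lagrangian $J+\lambda_*^T\Psi-\int h\,d\mu_*$ is smooth and is stationary over $\mathcal C$ at $\xi_*$. Hence

$$
\int h(x)\,d\mu_*\le J(\xi)-J_*+C\|\xi-\xi_*\|^2\le C\varepsilon .\tag{20}
$$

Choose a subset of $Z_0\cap\{u_*\ne0\}$ of positive measure on which the density of $\mu_*$ is bounded below. Let $t_0$ be one of its density points belonging to it, and put $k=u_*(t_0)$. Then $0<|k|<\kappa_m$. Let $X$ be the part of this subset in a small fixed neighborhood of $t_0$. By (20) and $h\ge-\varepsilon$, there is $C_1$ such that $h(x(t))\le C_1\varepsilon$ on a set $X'\subset X$ with $|X'|\ge|X|/2$.

Take $t\in X'$. Suppose that the piece of the path of length $2\delta$ centered at $x(t)$ lies within one mesh interval, where $\delta$ is small. Write its curvature as $\kappa(\sigma)$, $-1\le\sigma\le1$. By (5), $\kappa$ is uniformly close to $k$. Put $\Theta(\sigma)=\int_{-1}^\sigma\kappa$, and consider the four quantities

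$$
\Theta(1),\qquad\int_{-1}^1\frac{\sin\delta\Theta}\delta\,d\sigma,\qquad\int_{-1}^1\frac{1-\cos\delta\Theta}{\delta^2}\,d\sigma,\qquad\int_{-1}^0\frac{\sin\delta\Theta}\delta\,d\sigma .
$$

The first three determine the final position and direction of the piece relative to the initial ones. The fourth, multiplied by $\delta^2$, is the lateral coordinate of its midpoint.

All four extend smoothly in $(\delta,\kappa)\in\mathbb R\times L^\infty$ to $\delta=0$. At $(0,k)$, their derivatives in $\kappa$ have the kernels

$$
1,\qquad1-\sigma,\qquad\tfrac k2\big(4-(1+\sigma)^2\big),\qquad(-\sigma)_+ .
$$

These are linearly independent because $k\ne0$. The inverse function theorem with parameters therefore gives $c_0>0$ with the following property. For all $(\delta,\kappa)$ near $(0,k)$, the fourth quantity can be changed by either of $\pm c_0$, while keeping the first three fixed and the curvature below $\kappa_m$ in absolute value.

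This change moves the midpoint by $\pm c_0\delta^2$ laterally and by $O(\delta^3)$ longitudinally. The new midpoint belongs to the envelope. By (19) and $\beta_*\ne0$, one of the two signs gives a point with $h\le C_1\varepsilon-c\delta^2$. This contradicts the test when $\delta=C_2\sqrt\varepsilon$ with $C_2$ large.

Every point of $X'$ is therefore within $C\sqrt\varepsilon$ of a node. Since $|X'|\ge|X|/2$, the claim follows. ∎

The bound also applies to any cover of the envelopes, including the rectangular patches of [1]. The extra nodes are the price of certifying every curve compatible with the node data.

### 5.3 An Example

The hypotheses of Theorems 8, 10 and 11 can hold together. Choose a smooth control with $|u_*|<\kappa_m$ whose path follows the boundary of a disc on a closed subinterval $Z\subset(0,1)$ and avoids the closed disc at other times. Fix the initial state and leave the final state free. Take a smooth nonzero $\psi\ge0$ supported in $Z$, and let

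$$
J=\int_0^1\Big(\tfrac12(u-u_*(t))^2+\psi(t)h(x)\Big)\,dt .
$$

Then $J_*=0$ and $J\ge\frac12\|u-u_*\|^2$ on the feasible set, which is (A2). The measure $\mu_*=\psi\,dt$ is a multiplier. Near $Z$ we have $\beta_*\ne0$, so the second derivative of the linearized constraint can be prescribed there by a bounded control variation. The linearized constraint can thus be made positive on $Z$, which gives (A3). Assumptions (A1) and (A4) were checked in Section 5.1.

For this problem, the smallest mesh with an admissible solution meeting the tolerance has $\Theta(\varepsilon^{-1/4})$ nodes. Algorithm 1 attains this order, while the envelope test requires $\Omega(\varepsilon^{-1/2})$ nodes.

## 6 Conclusion

Under (A1)–(A4), constraint-aware refinement without node removal produces a violation-free trajectory, with cost within $O(\varepsilon)$ of the local minimum, after $O(\varepsilon^{-1/4})$ insertions. This order is optimal for node-based enforcement whenever the multiplier has an absolutely continuous part.

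The result is local and assumes exact integration of the dynamics and exact evaluation of the violation. It does not cover minimum-time costs, simultaneous contact with several obstacles, or osculating contacts of constraints of order three or more. The number of solves is bounded here only through the number of insertions, and a sharper bound remains open.

## Appendix A. Piecewise Linear Controls

We prove Proposition 3(b). Put $\Delta=\varepsilon^{1/4}$. Let $P$ be the $L^2$ projection onto continuous piecewise linear functions on $M$, and let $\Pi$ be nodal interpolation. On every mesh, $P$ has norm at most $3$ on $L^\infty$ [6, 7]. Call a function *mesh-smooth* if it is continuous and its second derivative is uniformly bounded inside the mesh intervals. Such a function satisfies $\|k-Pk\|_\infty=O(\Delta^2)$.

*Cost.* Let $\hat\xi$ be a minimizer from part (a). Its control $\hat u=-R^{-1}(l+B^Tp)$ is mesh-smooth. So are the gradients with respect to $u$, at $\hat\xi$, of $J$, of $\Psi$, and of each node value $h(z(t_j))$. The last of these is continuous at $t_j$ because $B^T\nabla h=0$. If $k$ is one of these gradients, replacing $\hat u$ by $P\hat u$ changes the corresponding quantity by

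$$
\langle k-Pk,P\hat u-\hat u\rangle+O(\|P\hat u-\hat u\|^2)=O(\varepsilon).
$$

Since $U=\mathbb R^{n_u}$, (A3) provides directions $d_1,\dots,d_{n_\Psi}$ whose images under $D\Psi(\xi_*)$ form a basis. It also provides $d_0\in\ker D\Psi(\xi_*)$ along which $h$ has positive derivative on $Z$. Replace their control components by their projections, which changes them by $o(1)$ as $\varepsilon\to0$.

Move by $C'\varepsilon$ along $d_0$, with $C'$ large, and restore $\Psi=0$ along the other directions by the implicit function theorem. The latter correction has size $O(\varepsilon)+o(1)C'\varepsilon$. So the node constraints near $Z$ are restored, and those away from $Z$ remain inactive. The restricted problem therefore has a minimizer, and its cost is at most $J_*+C\varepsilon$.

*Residual.* By the first estimate in (5), any such minimizer is interior to the ball. Testing with $d_0$ and $\pm d_i$ shows that its multipliers are normal and bounded. Hence $p$ is bounded. Put $\tilde u=-R^{-1}(l+B^Tp)$. Then (3) holds with $\rho=R(u-\tilde u)$, and $P\rho=0$.

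Let $y=u-\Pi\tilde u$, so that $P(Ry)=P(R(\tilde u-\Pi\tilde u))$. The oscillation of $R(z)$ on a mesh interval is $O(\sqrt\Delta)$. Therefore

$$
c\|y\|_\infty\le\|\Pi(Ry)\|_\infty\le C\|\tilde u-\Pi\tilde u\|_\infty+C\sqrt\Delta\,\|y\|_\infty .
$$

This gives $\|u-\tilde u\|_\infty\le C\|\tilde u-\Pi\tilde u\|_\infty$. In particular $u$ is bounded, and so $\tilde u$ is uniformly Lipschitz.

On a mesh interval of length $\Delta_j$ we have $|\tilde u''|\le C(1+|u'|)$ and $\Delta_j|u'|\le C\Delta_j+2\|u-\tilde u\|_\infty$. Thus

$$
\|\tilde u-\Pi\tilde u\|_\infty\le C\Delta^2+C\Delta\|u-\tilde u\|_\infty .
$$

Combining the two estimates gives $\|\rho\|_\infty\le C\Delta^2=C\sqrt\varepsilon$. ∎
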